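# Privatizing the Fréchet Inception Distance Once Costs a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

To let others score generative models against a private dataset, a curator would like to publish one differentially private summary from which the Fréchet Inception Distance (FID) to any later generator can be estimated. We ask how good such a summary can be, for $m$ records with $d$-dimensional features. A noisy *square root* of the covariance approximates FID within a factor of 2, with an additive error that does not depend on $d$. At high privacy the constant 2 is optimal among all mechanisms: any smaller factor requires $m=\Omega(d/\epsilon)$. For purely additive accuracy $\alpha$, the required sample size is $d^{b(\alpha)}$, where $b(\alpha)<3/2$ but $b(\alpha)\to3/2$ as $\alpha\to0$. Accurate FID is thus almost as expensive as the covariance itself, although it is cheap for any one generator known in advance.

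## 1 INTRODUCTION

Image generators are compared, tuned and stopped by their FID (Heusel et al., 2017). For a public dataset, the feature mean and covariance are published once, and anyone can score any generator afterwards. For a private dataset, this summary must satisfy differential privacy (DP).

Harder et al. (2023) meet this problem in their method DP-MEPF. Their generator is trained against a mean embedding that is privatized once, and its quality can degrade with long training, so a checkpoint must be chosen. They judge the covariance too sensitive to release, and use coordinatewise first and second moments as a proxy for FID. This works in their experiments, but it can be blind. The uniform distributions on $\pm(1,1)/\sqrt2$ and on $\pm(1,-1)/\sqrt2$ share all coordinatewise moments, yet their FID is 2.

We ask: *how well can any single private release stand in for FID?*

Privatizing the covariance and plugging it in is guaranteed to work when $m\gg d^{3/2}/\epsilon$, up to logarithms. We remove the dimension altogether at the price of a factor 2. Our main result is that this price is necessary at high privacy, and that the exponent returns to $3/2$ as the factor approaches 1. These lower bounds hold for arbitrary mechanisms and arbitrary post-processing.

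## 2 BACKGROUND

**Fréchet distance.** We identify a record with its feature vector, normalized to lie in the unit ball of $\mathbb R^d$, and a dataset $\mathcal D$ with its empirical distribution. For distributions $P,Q$ on the ball,
$$\mathrm{FID}(P,Q)=\|\mu_P-\mu_Q\|^2+\operatorname{tr}\Sigma_P+\operatorname{tr}\Sigma_Q-2\|\Sigma_P^{1/2}\Sigma_Q^{1/2}\|_* ,$$
where $\|\cdot\|_*$ is the nuclear norm. Its square root satisfies the triangle inequality and is at most $W_2(P,Q)\le2$ (Gelbrich, 1990).

Let $\Psi_P=(\mu_P,\Sigma_P^{1/2})$ and $\tau_P=\|\Psi_P\|^2=\mathbb E_P\|x\|^2$. We use
$$\mathrm{FID}(P,Q)\le\|\Psi_P-\Psi_Q\|^2\le2\,\mathrm{FID}(P,Q),\tag{1}$$
$$\|\Sigma_P^{1/2}-\Sigma_Q^{1/2}\|_F^2\le\|\Sigma_P-\Sigma_Q\|_*.\tag{2}$$
The covariance part of FID is the minimum of $\|\Sigma_P^{1/2}-U\Sigma_Q^{1/2}\|_F^2$ over orthogonal $U$. So (1) follows from the inequality $\||X|-|Y|\|_F\le\sqrt2\|X-Y\|_F$ of Araki and Yamagami (1981), where $|X|=(X^\top X)^{1/2}$. Inequality (2) is due to Powers and Størmer (1970).

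**Differential privacy.** We use $(\epsilon,\delta)$-DP with respect to replacing one record. The Gaussian mechanism adds noise of standard deviation $\sigma\Delta$ to each coordinate of a statistic with $\ell_2$ sensitivity $\Delta$. For $\epsilon\le1$, we may take $\sigma=\sqrt{2\ln(1.25/\delta)}/\epsilon$.

**One-time releases.** A *release* is a DP mechanism $\mathcal M$ together with an evaluator $\widehat{\mathrm{FID}}(\mathcal M(\mathcal D),Q)$. It is *$(K,\alpha)$-accurate* if, for every $\mathcal D$ and $Q$, with probability at least $2/3$,
$$\mathrm{FID}(\mathcal D,Q)-\alpha\le\widehat{\mathrm{FID}}\le K\cdot\mathrm{FID}(\mathcal D,Q)+\alpha .$$
The generator $Q$ may depend on the data, but not on the noise of this release.

The mechanism does not see $Q$. If it did, the problem would be easy: $\sqrt{\mathrm{FID}(\mathcal D,Q)}$ has sensitivity at most $2/\sqrt m$, so Laplace noise would give $K=1$ and $\alpha=O(1/(\epsilon\sqrt m))$.

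## 3 METHOD

### 3.1 Privatizing the square root

For neighbouring datasets, $\|\mu-\mu'\|\le2/m$ and $|\tau-\tau'|\le1/m$. Also,
$$\|\Sigma-\Sigma'\|_*\le2/m+2\|\mu-\mu'\|\le6/m.$$
By (2), the pair $(\tau_{\mathcal D},\Psi_{\mathcal D})$ has sensitivity at most $\Delta=\sqrt{11/m}$. We release it with the Gaussian mechanism as $(\tilde\tau,\tilde\Psi)$, and score a generator by
$$\widehat{\mathrm{FID}}(Q)=\tilde\tau+\tau_Q-2\langle\tilde\Psi,\Psi_Q\rangle.\tag{3}$$
The released matrix may be mostly noise. The score is nevertheless accurate, because it reads that noise in only one direction.

### 3.2 Early stopping

Given checkpoints $Q_1,\dots,Q_T$ trained without using this release, we select the index $\hat t$ that minimizes (3).

## 4 THEORETICAL ANALYSIS

All proofs are in Appendix A. We begin with the method above.

**Proposition 4.1.** *In every dimension, the release of Section 3 is $(2,\,8\sigma/\sqrt m)$-accurate. With probability at least $1-\beta$,*
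$$\sqrt{\mathrm{FID}(\mathcal D,Q_{\hat t})}\le\min_t\sqrt{2\,\mathrm{FID}(\mathcal D,Q_t)}+10\sigma\sqrt{\ln(T/\beta)/m}.$$

The factor 2 looks like an artifact of (1). Our main result shows that it belongs to the problem. Define
$$K_2=2,\qquad K_k=\frac{k-\cot(\pi/2k)}{k-\csc(\pi/2k)}>1\quad(k\ge3).$$

**Proposition 4.2 (main result).** *Let $k\ge2$ and $1\le K<K_k$. There are $\alpha,c,d_0>0$, depending only on $k$ and $K$, with the following property. Suppose $\bar d=\min(d,m)\ge d_0$, $0<\epsilon\le1$ and $\delta\le\epsilon^2/\bar d^{\,2}$. Then every $(\epsilon,\delta)$-DP, $(K,\alpha)$-accurate release satisfies*
$$\epsilon m\ \ge\ c\,\bar d^{\,3/2-1/k}.$$
*When $K=1$ and $k\ge3$, one can take $\alpha=1/(5k^2)$.*

For $k=2$ and $\epsilon<c$, the inequality rules out $m\le d$. For $k\ge3$ it does so for all large $m$. With a sufficiently small constant additive error, we therefore have:

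| Factor | Number of records |
|---|---|
| $2$ | $O(\sigma^2)$ suffice |
| below $2$, for small $\epsilon$ | $\Omega(d/\epsilon)$ needed |
| below $3-\sqrt3\approx1.27$ | $\Omega(d^{7/6}/\epsilon)$ needed |
| below $K_k=1+\Theta(k^{-2})$ | $\Omega(d^{3/2-1/k}/\epsilon)$ needed |

In particular, **the best factor achievable with dimension-free vanishing additive error tends to exactly 2 as $\epsilon\to0$.**

The exponents approach $3/2$ without reaching it. This too is a feature of the problem.

**Proposition 4.3.** *For every $\alpha>0$ there are $c_\alpha,C_\alpha>0$ such that a $(1,\alpha)$-accurate release exists whenever $m\ge C_\alpha\,\sigma\,d^{3/2-c_\alpha}$.*

Take $\epsilon=1$ and $\delta=d^{-2}$. Let $b(\alpha)$ be the infimum of the $b>0$ for which $\lceil d^b\rceil$ records allow $(1,\alpha)$-accuracy for all large $d$. The last two propositions give
$$\tfrac32-O(\sqrt\alpha)\ \le\ b(\alpha)\ <\ \tfrac32 .$$

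To prove Proposition 4.2, we spread the data and the generator over two subspaces. Their FID is then the average of $2(1-\cos\theta)$ over the principal angles $\theta$. We show that a private release cannot notice when many pairs of angles with $\sin^2\theta=(y,y)$ are replaced by pairs with $\sin^2\theta=(0,2y)$. Repeating this move turns many small angles into a few right angles, and nearly doubles the FID. Longer moves, on $k$ angles at a time, stay invisible at larger sample sizes.

## 5 RELATED WORK

The closest work is the proxy of Harder et al. (2023) and the private FID of Liu et al. (2023), who perturb the mean and covariance. Gaussian perturbation of a covariance (Dwork et al., 2014) has nuclear-norm error $O(\sigma d^{3/2}/m)$, which gives the plug-in guarantee through (2). Lower bounds for private covariance estimation (Kamath et al., 2022) do not settle our question, since a release need not recover the covariance. Chen et al. (2026) study a different problem, estimating a population FID from samples without privacy.

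Our techniques draw on sketching and communication complexity. Estimating spectral sums through traces of products, as in Proposition 4.3, follows Li et al. (2014) and Kong and Valiant (2017). Hiding a sign around a cycle goes back to Verbin and Yu (2011), and Li and Woodruff (2016) built on it to obtain nearly linear space lower bounds for Schatten norms. We need nearly quadratic bounds against arbitrary messages, so we place orthogonal matrices on the cycle.

Such interleaved products were studied by Gowers and Viola (2015) for finite groups, and by Arunachalam et al. (2023) for four unitary matrices. The Gaussian coupling in Lemma A.2 is in the spirit of Ellis et al. (2024). Lemma A.1 combines the score attack (Cai et al., 2023) with a passage from Fisher to mutual information (cf. Aras et al., 2019). The steps we believe to be new are the column-by-column analysis of interleaved products and the chain of angle moves that reaches the constant 2.

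## 6 DISCUSSION

Harder et al. were essentially right that an accurate one-time FID costs as much as the covariance. A factor-2 surrogate is far cheaper.

Our lower bounds concern worst-case features in the unit ball. We have not optimized constants or tested the method on Inception features. We also do not determine the exact exponent for each factor between 1 and 2. At a fixed $\epsilon\le1$ and $\delta=\epsilon^2/m^2$, we only place the best dimension-free factor in $[3-\sqrt3,\,2]$.

# Supplementary Material

## A Proofs

### A.1 Accuracy of the square-root release

*Proof of Proposition 4.1.* The score (3) equals $\|\Psi_{\mathcal D}-\Psi_Q\|^2$ plus a centred Gaussian of variance $\sigma^2\Delta^2(1+4\tau_Q)\le55\sigma^2/m$. With (1), this proves the first claim.

Let $h_t=\|\Psi_{\mathcal D}-\Psi_{Q_t}\|$, let $t^*$ minimize $h_t$, and put $z=\sqrt{2\ln(T/\beta)}$. The noise in the difference between the scores of $t$ and $t^*$ has standard deviation at most $2\sigma\Delta(h_t+h_{t^*})$. By a union bound, with probability at least $1-\beta$,
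$$h_{\hat t}^2-h_{t^*}^2\le2\sigma\Delta z\,(h_{\hat t}+h_{t^*}).$$
Hence $h_{\hat t}\le h_{t^*}+2\sigma\Delta z$, and (1) finishes the proof. ∎

### A.2 A private release says little about a random subspace

Let $E$ be a uniformly random $r$-dimensional subspace of $\mathbb R^{2r}$, with $r\ge4$. Let $Q_E$ be uniform on its unit sphere, so that $Q_E$ has mean zero and covariance $\Pi_E/r$. For $\nu\in(0,1)$, put $\Lambda=\Pi_E+\nu^2\Pi_{E^\perp}$.

Given $E$, the dataset $\mathcal D$ consists of $m$ independent records $x=\Lambda^{1/2}u/\|\Lambda^{1/2}u\|$, with $u$ uniform on the sphere. Write $M=\mathcal M(\mathcal D)$.

**Lemma A.1.**

(a) $\mathbb E\,\mathrm{FID}(\mathcal D,Q_E)\le4\nu^2+\sqrt{2r/m}+2/m$.

(b) *If $\mathcal M$ is $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta\le\epsilon^2/r^2$, then $I(E;M)\le C\epsilon^2m^2/(\nu^2r)$.*

*Proof.* (a) Condition on $E$. By symmetry, $\mathbb Exx^\top=((1-t)\Pi_E+t\Pi_{E^\perp})/r$. Bounding $t$ by $\nu^2$ times the mean ratio of two independent $\chi^2_r$ variables gives $t\le\nu^2r/(r-2)\le2\nu^2$. So this matrix is within $4\nu^2$ of $\Pi_E/r$ in nuclear norm.

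The empirical second moment has expected Frobenius error at most $1/\sqrt m$, and hence expected nuclear error at most $\sqrt{2r/m}$. Finally, $\mathbb E\|\mu_{\mathcal D}\|^2=1/m$. Apply (1) and (2).

(b) Write $E=\theta E_0$, with $\theta$ Haar in $SO(2r)$. A record has density $p_\theta(x)\propto(x^\top\Lambda^{-1}x)^{-r}$ on the sphere, with a normalizing constant independent of $\theta$. Let $S(x)=\nabla_\theta\ln p_\theta(x)$.

Along the curve $e^{tA}\theta$, with $A$ skew-symmetric,
$$\langle S(x),A\rangle=-2r\,u^\top Bu,\qquad B=\Lambda^{1/2}A\Lambda^{-1/2}.$$
Here $\operatorname{tr}B=0$ and $\|B\|_F\le\|A\|_F/\nu$. For traceless $B$ we have $\mathbb E(u^\top Bu)^2\le2\|B\|_F^2/(2r)^2$. Therefore
$$\mathbb ES=0,\qquad\|S\|\le2r/\nu,\qquad\mathbb E\langle S,A\rangle^2\le2\|A\|_F^2/\nu^2.$$

The output has a positive density $q_\theta$, smooth in $\theta$, relative to its law on uniform records. Fix $\theta$. The score of the output is $s(M)=\mathbb E[\sum_iS(x_i)\mid M]$, so
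$$J:=\mathbb E\|s(M)\|^2=\sum_i\mathbb E\psi_i,\qquad\psi_i=\langle s(M),S(x_i)\rangle,\qquad|\psi_i|\le R:=4mr^2/\nu^2 .$$
Let $\psi_i'=\langle s(M'),S(x_i)\rangle$, where $M'$ is the output after $x_i$ is resampled. Since $M'$ is independent of $x_i$, we have $\mathbb E\psi_i'=0$ and $\mathbb E\psi_i'^2\le2J/\nu^2$. Applying DP to the positive and negative parts gives
$$\mathbb E\psi_i\le(e^\epsilon-1)\,\mathbb E|\psi_i'|+2\delta R .$$
Thus $J\le2\epsilon m\sqrt{2J}/\nu+8\delta m^2r^2/\nu^2$, and so $J\le C\epsilon^2m^2/\nu^2$.

The log-Sobolev inequality on $SO(N)$ states that $\operatorname{Ent}(q)\le(C/N)\,\mathbb E[\|\nabla q\|^2/q]$ for smooth positive $q$ (Meckes, 2019, Chapter 5). Apply it to $\theta\mapsto q_\theta(o)$ and integrate over outputs $o$. This gives $I(\theta;M)\le C\,\mathbb E_\theta J/r$. ∎

### A.3 Interleaved products look uniform

Fix $k\ge2$. Constants in this subsection may depend on $k$, and densities are relative to Haar measure. We first follow one vector through the product.

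**Lemma A.2.** *Let $U=(U_1,\dots,U_k)$ have density $f\le e^L$ on $O(N)^k$. Let $V=(V_1,\dots,V_k)$ be Haar and independent of $U$. For a fixed unit vector $v$, put*
$$z=U_kV_k\cdots U_1V_1v,\qquad X=\mathbb E_V\,\chi^2\big(\mathrm{law}(z\mid V)\,\|\,\mathrm{uniform}\big).$$

(a) *For large $N$, $X\le e^L$.*

(b) *If $L=\eta N^{2-2/k}$, with $\eta\le\eta_0(k)$ and $N\ge N_0(k,\eta)$, then $X\le C\eta/N$.*

*Proof.* Let $\rho_\ell$ be the representation of $O(N)$ on the space $\mathcal H_\ell$ of traceless symmetric $\ell$-tensors, that is, on spherical harmonics of degree $\ell$. It is absolutely irreducible. Write $\chi_\ell$ for its character. Its dimension satisfies
$$D_\ell\ge\binom{N+\ell-2}{\ell}=\prod_{j\le\ell}\Big(1+\frac{N-2}j\Big)\ge\Big(\frac N{2\ell}\Big)^\ell .$$

Let $\varphi_\ell(z)\in\mathcal H_\ell$ be the unit zonal vector at $z$. By Parseval, the $\chi^2$ divergence is $\sum_{\ell\ge1}D_\ell\|\mathbb E[\varphi_\ell(z)\mid V]\|^2$. Expand each square using an independent copy $U'$ of $U$. Then average over $V_1,\dots,V_k$ in turn, using Schur's identity $\mathbb E\rho_\ell(V_i)Y\rho_\ell(V_i)^\top=(\operatorname{tr}Y/D_\ell)I$. This gives
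$$X=\sum_{\ell\ge1}b_\ell,\qquad b_\ell=D_\ell^{1-k}\,\mathbb E\prod_i\chi_\ell(U_iU_i'^\top)=D_\ell^{1-k}\|T_\ell\|_F^2,$$
where $T_\ell=\mathbb E\bigotimes_i\rho_\ell(U_i)$. We bound $b_\ell$ in two ways. All $L^p$ norms below are under Haar or Gaussian measure.

*First bound.* Let $G=O|G|$ be the polar decomposition of a standard Gaussian $N\times N$ matrix. Here $O$ is Haar and independent of $|G|$, and the law of $|G|$ is invariant under conjugation. By Schur's lemma, the compression of $\mathbb E|G|^{\otimes\ell}$ to $\mathcal H_\ell$ is a scalar $c_\ell$.

For $w=(e_1+ie_2)/\sqrt2$, the unit tensor $w^{\otimes\ell}$ is symmetric and traceless. Hence
$$c_\ell=\mathbb E(w^*|G|w)^\ell\ge(\mathbb E\operatorname{tr}|G|/N)^\ell\ge(N/3)^{\ell/2}.$$
The last step is Hölder's inequality, with $\mathbb E\operatorname{tr}|G|^2=N^2$ and $\mathbb E\operatorname{tr}|G|^4\le3N^3$.

For an operator $A$ on $\mathcal H_\ell$, we have $\mathbb E[\langle A,G^{\otimes\ell}\rangle\mid O]=c_\ell\langle A,\rho_\ell(O)\rangle$. Wick's formula gives $\mathbb E\langle A,G^{\otimes\ell}\rangle^2=\ell!\,\|A\|_F^2$, because contractions within one copy vanish. Jensen's inequality and Gaussian hypercontractivity now give, for $p\ge2$,
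$$\|\langle A,\rho_\ell(O)\rangle\|_p\le(3p\ell/N)^{\ell/2}\|A\|_F .$$
By Minkowski's inequality, this tensorizes over $k$ independent matrices. Apply the tensorized bound to $\psi=\langle T_\ell,\bigotimes_i\rho_\ell(U_i)\rangle$. Since $\|T_\ell\|_F^2=\mathbb E_f\psi\le e^{L/p}\|\psi\|_p$, we obtain
$$b_\ell\le e^{2L/p}D_\ell^{1-k}(3p\ell/N)^{k\ell}.\tag{4}$$

*Second bound.* The pair $(U,U')$ has density at most $e^{2L}$, so
$$b_\ell\le e^{2L/p}D_\ell^{1-k}\|\chi_\ell\|_p^k.\tag{5}$$
For even $p$, the moment $\|\chi_\ell\|_p^p$ is the dimension of the invariants in $\mathcal H_\ell^{\otimes p}$. Orthogonally invariant polynomials of $p$ vectors are polynomials in their inner products (Weyl, 1939). So this dimension is at most the number of $\ell$-regular multigraphs, with loops, on $p$ labelled vertices. Counting multisets of edges, or multisets of neighbours at each vertex, gives
$$\|\chi_\ell\|_p\le(3ep/\ell)^{\ell/2}\ \ \text{if }p\ge\ell,\qquad\quad\|\chi_\ell\|_p\le\prod_{j\le\ell}(1+p/j).\tag{6}$$

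Taking $p=2$ in (5) proves (a), since $\|\chi_\ell\|_2=1$ and $\sum_{\ell\ge1}1/D_\ell\le1$ for large $N$. For (b), we split the sum into three ranges.

1. *$\ell\le3\ln N$.* Take $p=2L$ in (4). Then $b_\ell\le(C\eta^k\ell^{2k-1}/N)^\ell$, and these terms sum to at most $C\eta/N$.

2. *$3\ln N<\ell\le\sqrt L$.* Take an even $p\in[L/\ell,3L/\ell]$. By (5) and the first bound in (6), $b_\ell\le(C\eta^{k/2}/\ell)^\ell\le e^{-\ell}$. These terms sum to $O(N^{-3})$.

3. *$\ell>\sqrt L$.* Take an even $p\in[\sqrt L,3\sqrt L]$. By (5) and the second bound in (6),
$$b_\ell\le e^{2\min(\ell,p)}\prod_{j\le\ell}\frac{(1+p/j)^k}{(1+(N-2)/j)^{k-1}}.$$
Factors with $j\le p$ are at most $C\eta^{k/2}\le e^{-3}$. Factors with $j>p$ are at most $\frac{j+2^kp}{j+N-2}\le\frac{j+N/4}{j+N/2}$. The product of the latter is at most $\big(\frac{p+1+N/2}{\ell+1+N/2}\big)^{N/4}$, whose sum over $\ell>p$ is $O(1)$. This range therefore contributes $O(e^{-\sqrt L})$. ∎

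We next pass from one column of the product to half of its columns.

**Lemma A.3.** *For every $\beta>0$ there are $c,n_0>0$ such that the following holds for $n\ge n_0$. Let $U$ be Haar on $O(2n)^k$, and let $W$ satisfy $I(U;W)\le c\,n^{2-2/k}$. Let $V$ be Haar and independent of $(U,W)$. If $Z=(z_1,\dots,z_n)$ consists of the first $n$ columns of $U_kV_k\cdots U_1V_1$, then*
$$\mathrm{TV}\big((W,V,Z),\,(W,V,-Z)\big)\le\beta .$$

*Proof.* Put $L_0=\eta n^{2-2/k}/2$. First suppose that there is no $W$, and that $U$ has a density $f\le e^{L_0}$.

Let $\mathcal T_j$ list all the intermediate and final vectors obtained when the $2k$ matrices are applied in order to $e_1,\dots,e_{j-1}$. Each step queries one matrix at a known unit vector orthogonal to its earlier queries. So under Haar measure, given $\mathcal T_j$, the unrevealed parts of the matrices are independent and Haar in dimension $N=2n-j+1$, once bases are chosen.

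Under $f$, the unrevealed parts of $V$ remain Haar and independent of those of $U$. The latter have density $f/\bar f$, where $\bar f=\mathbb E_{\rm Haar}[f\mid\mathcal T_j]$. Moreover, $\Pr_f(\bar f\le e^{-u})\le e^{-u}$.

Use Lemma A.2(b) when $\bar f\ge e^{-L_0}$. Otherwise, use part (a) together with $\mathrm{KL}\le\ln(1+\chi^2)$. Writing $\mathrm{unif}_j$ for the uniform law on the sphere orthogonal to $z_1,\dots,z_{j-1}$, we get
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(z_j\mid V,\mathcal T_j)\,\|\,\mathrm{unif}_j\big)\le C\eta/n+(2L_0+2)e^{-L_0}.$$
By convexity, the same bound holds when we condition only on $V,z_1,\dots,z_{j-1}$. The chain rule and Pinsker's inequality then show that $(V,Z)$ is within $C\sqrt\eta$ of $(V,Z')$, where $Z'$ is an independent uniform orthonormal frame.

Now let $f$ be any density, with relative entropy $\kappa$. Since $\mathbb E_f(\ln f)_+\le\kappa+1$,
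$$t:=\Pr_f(f>e^{L_0}/2)\le\frac{\kappa+1}{L_0-1}.$$
If $t\le1/2$, conditioning on the complementary event gives a density at most $e^{L_0}$. So in every case the distance is at most $C\sqrt\eta+2t$.

Apply this to the law of $U$ given $W$, for which $\mathbb E\kappa=I(U;W)$. Since $Z'$ and $-Z'$ have the same law, choosing $\eta$ and then $c$ small proves the lemma. ∎

### A.4 Changing principal angles unnoticed

By Jordan's theorem on principal angles, a pair $(E,F)$ of $r$-dimensional subspaces of $\mathbb R^{2r}$ is determined, up to an orthogonal map, by its multiset $\Gamma$ of $r$ principal cosines. Every such multiset in $[0,1]$ occurs, and
$$\mathrm{FID}(Q_E,Q_F)=\frac2r\sum_{\gamma\in\Gamma}(1-\gamma).\tag{7}$$

For a possibly random $\Gamma$, take a Haar rotation of such a pair and generate $M$ from $E$ as in Section A.2. Let $\mathcal L(\Gamma)$ be the law of $(M,F)$, which is what the evaluator sees. It depends only on the law of $\Gamma$.

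For $a\in[0,1]$ and an orthogonal matrix $H$, let $\Gamma_a(H)$ be the multiset of values $|a+(1-a)\omega|$, where $\omega$ runs over the $k$-th roots of each eigenvalue of $H$.

**Lemma A.4.** *Take $\beta,c,n$ as in Lemma A.3, and suppose $I(E;M)\le c\,n^{2-2/k}$. Let $H_0$ be Haar in $O(n)$, and let $\Gamma'$ be an independent multiset of size $r-2kn$. Then the two laws*
$$\mathcal L\big(\Gamma'\cup\Gamma_a(H_0)\cup\Gamma_a(\pm I_n)\big)$$
*are within $\beta$ in total variation.*

*Proof.* Draw independent Haar $U$ and $V$, and form $Z$ as in Lemma A.3. Draw $V_0\in O(2n)$ uniformly subject to $V_0(\pm z_j)=V_1e_j$ for $j\le n$. Then
$$H=V_0U_kV_k\cdots V_2U_1$$
acts as $\pm I$ on the span of $V_1e_1,\dots,V_1e_n$, and is Haar on its orthogonal complement.

For $x=(x_1,\dots,x_k)\in(\mathbb R^{2n})^k$, define isometries into $\mathbb R^{4kn}$ by
$$\iota(x)=\big(\sqrt a\,x,\ \sqrt{1-a}\,(U_1x_1,\dots,U_kx_k)\big),$$
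$$\iota'(x)=\big(\sqrt a\,x,\ \sqrt{1-a}\,(V_2^\top x_2,\dots,V_k^\top x_k,V_0^\top x_1)\big).$$
Then $\iota'^\top\iota=aI+(1-a)S$, where $S$ is an orthogonal block-cyclic shift with characteristic polynomial $\det(\omega^kI-H)$. This matrix is normal, so the principal cosines of the two ranges are $\Gamma_a(H)$.

Take the direct sum with a pair $(E_1,F_1)$ realizing $\Gamma'$, where $E_1$ is fixed. Rotate the result by an independent Haar matrix $O$ to obtain $(E,F)$. This pair has the required law.

Let $W=(O,M)$. Since $E$ is a function of $(O,U)$, the tuple $V$ is independent of $(U,W)$, and
$$I(U;W)=I(U;M\mid O)\le I(E;M).$$
Finally, $(M,F)$ is produced from $(W,V,\pm Z)$ by the same randomized rule in both cases. Lemma A.3 applies. ∎

We call this replacement a *move*, and $\Gamma_a(H_0)$ its *buffer*. A move leaves the law of its buffer unchanged, so one buffer serves any number of moves.

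*Proof of Proposition 4.2.* We first construct two random multisets, joined by a bounded number of moves, such that (7) is at most $f_{\rm lo}$ for one and at least $f_{\rm hi}$ for the other, with $f_{\rm hi}>Kf_{\rm lo}$.

*Case $k=2$.* For $y=2a(1-a)$, a move replaces $2n$ angles with $\sin^2\theta=y$ by $n$ angles with $\sin^2\theta=0$ and $n$ with $\sin^2\theta=2y$. Every $y\in[0,1/2]$ is available.

Fix integers $h$ and $B$. Start with $2^hBn$ angles having $\sin^2\theta=2^{-h}$, together with one independent buffer for each of $y=2^{-h},\dots,1/2$. Thus $r=(2^hB+2h)n$. After fewer than $2^hB$ moves, $Bn$ of the original angles are right angles and the rest are zero.

As $B\to\infty$, the initial and final values of (7) tend uniformly to $2(1-\sqrt{1-2^{-h}})$ and $2\cdot2^{-h}$. Their ratio is $1+\sqrt{1-2^{-h}}$. So we can choose $h$, and then $B$, to make the ratio exceed $K$.

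*Case $k\ge3$.* Take $a=1/2$, one buffer, and $B$ copies of $\Gamma_a(I_n)$, so that $r=k(B+1)n$. In $B$ moves, replace each copy by $\Gamma_a(-I_n)$.

The sums of $|1+\omega|/2$ over $\omega^k=1$ and over $\omega^k=-1$ are $\cot(\pi/2k)$ and $\csc(\pi/2k)$, in some order. As $B\to\infty$, the ratio of the two values of (7) tends to $K_k$. Their difference tends to $\frac2k\tan\frac\pi{4k}\ge\frac\pi{2k^2}$. Choose $B$ so that $f_{\rm hi}>Kf_{\rm lo}$ and $f_{\rm hi}-f_{\rm lo}\ge1.2/k^2$.

*Conclusion.* Set $\alpha=(f_{\rm hi}-Kf_{\rm lo})/6$. Let $n$ be the largest integer with $2r\le c_0\bar d$, for a constant $c_0\le1$, and embed $\mathbb R^{2r}$ in $\mathbb R^d$. The triangle inequality gives
$$|\mathrm{FID}(\mathcal D,Q_F)-\mathrm{FID}(Q_E,Q_F)|\le4\sqrt{\mathrm{FID}(\mathcal D,Q_E)}.$$
By Lemma A.1(a), small constants $\nu,c_0$ and a large $d_0$ make this at most $\alpha$ with probability $0.95$.

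A $(K,\alpha)$-accurate evaluator then returns at most $Kf_{\rm lo}+3\alpha$ at one end of the chain, and at least $Kf_{\rm lo}+4\alpha$ at the other. Each event has probability above $0.6$. So the two end laws are more than $0.2$ apart in total variation.

Let $\beta$ be $0.1$ divided by the number of moves. Lemma A.4 forces $I(E;M)>c\,n^{2-2/k}$. By Lemma A.1(b), $\epsilon^2m^2\ge c'n^{3-2/k}$. Since $n$ is proportional to $\bar d$, the proposition follows. ∎

### A.5 Additive accuracy below the covariance rate

*Proof of Proposition 4.3.* Write $A=\Sigma_{\mathcal D}^{1/2}$ and $B=\Sigma_Q^{1/2}$, so that
$$\mathrm{FID}=\tau_{\mathcal D}+\tau_Q-2\langle\mu_{\mathcal D},\mu_Q\rangle-2\|AB\|_*.$$
Noisy copies of $\tau_{\mathcal D}$ and $\mu_{\mathcal D}$ handle the first three terms, as in Section 3. It remains to estimate $\|AB\|_*$. Fix a large integer $w=w(\alpha)$.

*Separating scales.* Let $A_i$ be the part of $A$ on which $\Sigma_{\mathcal D}$ has eigenvalues in $(2^{-i-1},2^{-i}]$, and put $a_i=\|A_i\|_F^2$. Define $B_i$ and $b_i$ likewise. Since $\operatorname{rank}A_i\le2^{i+1}a_i$, and similarly for $B_j$,
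$$\|A_iB_j\|_*\le2\cdot2^{-|i-j|/2}(a_i+b_j).$$
Cut the integers into windows $I$ of length $w$, with a public uniformly random offset. Put $A_I=\sum_{i\in I}A_i$, and define $B_I$ likewise. Indices $i$ and $j$ are separated with probability at most $|i-j|/w$. The products $A_IB_I$ have mutually orthogonal row spaces and column spaces. Hence $\sum_I\|A_IB_I\|_*$ approximates $\|AB\|_*$ with expected error $O(1/w)$.

*Smoothing the windows.* Let $G_I(t)$ equal $t$ on the eigenvalue range of $I$, except that it falls linearly to zero across the two end scales. Set it to zero outside that range. Then $G_I$ is 2-Lipschitz, and $0\le G_I(t)\le t$ for $t\ge0$.

The end scales have expected total mass at most $2/w$. By Cauchy–Schwarz, replacing each $A_I$ by $G_I(\Sigma_{\mathcal D})^{1/2}$ costs at most $\sqrt{2/w}$ in expectation.

Let $\lambda_I$ be the top of the range of $I$. Discarding windows with $\lambda_I<1/(wd)$ costs at most $1/\sqrt w$. Only $O(\log 2d)$ windows meeting $(0,1]$ remain. From here on, constants may depend on $w$.

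*Polynomial approximation.* In a remaining window, put
$$\lambda=\lambda_I,\qquad\bar B=B_I/\sqrt\lambda,\qquad Y=\bar B\,G_I(\Sigma_{\mathcal D})\,\bar B/\lambda.$$
The window contributes $\lambda\operatorname{tr}Y^{1/2}$. The spectrum of $Y$ lies in $[0,1]$, and $R:=\operatorname{rank}\bar B\le2^w\|B_I\|_F^2/\lambda$.

Choose a polynomial without constant term that is within $2^{-w}/w$ of $\sqrt t$ on $[0,1]$, and let $k$ be its degree. Using it in place of the square root costs at most $1/w$ in total. So it suffices to estimate $\lambda\operatorname{tr}Y^j$ for $1\le j\le k$.

*The release.* Publish $k$ independently perturbed copies of each $G_I(\Sigma_{\mathcal D})$. A Lipschitz function of symmetric matrices has the same Lipschitz constant in Frobenius norm. So entrywise Gaussian noise of scale $s=O(\sigma\sqrt{\log2d}/m)$ makes the whole release private, including $\tau_{\mathcal D}$ and $\mu_{\mathcal D}$.

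The evaluator forms $Y_i=Y+(s/\lambda)\bar BN_i\bar B$, where the $N_i$ are independent standard Gaussian matrices, and uses $\lambda\operatorname{tr}(Y_1\cdots Y_j)$. In the expansion of this trace, a term with $i\ge1$ noise factors has the form
$$(s/\lambda)^i\operatorname{tr}(N_{j_1}C_1\cdots N_{j_i}C_i),$$
where each $C_l$ is a contraction of rank at most $R$. Its $L^2$ norm is $(s/\lambda)^i\prod_l\|C_l\|_F\le(s\sqrt R/\lambda)^i$. The error per window is therefore
$$O\Big(\max_{1\le i\le k}s^i\lambda^{1-3i/2}\Big)=O\Big(\max_{1\le i\le k}s^id^{3i/2-1}\Big).$$

If $m\ge C_\alpha\sigma d^{3/2-1/(3k)}$, then $s\le\xi\,d^{-3/2+1/(2k)}$, where $\xi$ can be made arbitrarily small by increasing $C_\alpha$. The total noise error is then $O(\xi d^{-1/2}\log2d)$. Taking $w$ and then $C_\alpha$ large, Markov's inequality completes the proof. ∎
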